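# How Much of Test-Time Augmentation Survives Pruning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Test-Time Augmentation (TTA) can be tuned by weighting the augmentations, or by deleting some of them and averaging the rest. We ask what share of the gain of optimal weighting is recovered by deletion, for the squared loss and $m$ augmentations that preserve the data distribution. The exact worst-case share of the best subset is $102/121$, and seven augmentations suffice to guarantee it. The usual rule, which deletes one unnecessary augmentation at a time, guarantees no constant share. Its worst case is $(8+o(1))/\ln m$ if the best deletion is always chosen, and $(4+o(1))/\ln^2 m$ if the order is arbitrary.

## 1 Introduction

TTA averages the outputs of one model over several transformations of its input. Since the transformations need not be equally useful, practitioners learn weights for them [16] or select some of them [12].

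Kimura [7] analyzed both operations through the matrix of error correlations. That paper gives a formula for the optimal weights, and an inequality that detects when deleting one augmentation does not increase the error. It does not compare the two operations. Weighting is at least as good as deletion, since a subset is a special choice of weights. But is deletion always nearly as good, and does the inequality lead to a good subset?

In this paper, we answer both questions with sharp constants and with no assumption on the correlations. Our contributions are the following:

- For equally accurate augmentations, the plain average of at most $k$ of them recovers a share $\min\{1-1/k,\,102/121\}$ of the gain of optimal weighting. This is optimal for every $k$ (Theorem 1). The best earlier guarantee we know, which follows from Tinarrage [17], is $3/4$.
- Repeated deletion has worst-case share $(4+o(1))/\ln^2m$ in an arbitrary order, and $(8+o(1))/\ln m$ in the greedy order (Theorems 2 and 3).
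- Without equal accuracy, three augmentations recover $2/3$ of the ambiguity of the optimal weights, and larger subsets guarantee no more (Theorem 4).

## 2 Preliminaries

We first fix the notation and describe pruning geometrically.

### 2.1 Problem formulation

Let $(\boldsymbol x,y)$ be a random example, $f$ a fixed model, and $g_1,\dots,g_m$ the augmentations. We regard the errors $\epsilon_i=f(g_i(\boldsymbol x))-y$ as vectors in $L^2$, and put $\Gamma_{ij}=\langle\epsilon_i,\epsilon_j\rangle$. Outputs may be vectors, so the Brier score is included.

For weights $w_i\ge0$ with $\sum_iw_i=1$, let $\epsilon_w=\sum_iw_i\epsilon_i$. The expected error and the ambiguity of the weighted TTA are
$$\mathcal R(w)=\|\epsilon_w\|^2,\qquad A(w)=\sum_iw_i\|\epsilon_i-\epsilon_w\|^2 .$$
They satisfy the decomposition of Krogh and Vedelsby [8],
$$\mathcal R(w)=\sum_iw_i\Gamma_{ii}-A(w).\tag{1}$$
Let $w^*$ minimize $\mathcal R$, and write $\mathcal R^*=\mathcal R(w^*)$ and $A^*=A(w^*)$. For a nonempty set $S\subseteq\{1,\dots,m\}$, we write $\mathcal R(S)$ and $A(S)$ for the values at the uniform weights on $S$. We put $H_n=\sum_{i=1}^n1/i$ and $H_0=0$.

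**Definition 1 (Equal accuracy).** The augmentations are *equally accurate* if all $\Gamma_{ii}$ have a common value $\mathcal R_0$.

This holds whenever each $(g_i(\boldsymbol x),y)$ has the law of $(\boldsymbol x,y)$, and then $\mathcal R_0$ is the error without TTA. Under equal accuracy, Eq. (1) identifies the ambiguity with the *gain*: $A(w)=\mathcal R_0-\mathcal R(w)$. In particular, $w^*$ maximizes $A$. Hence, for all $i,j$ and every $z\in L^2$,
$$\tfrac14\|\epsilon_i-\epsilon_j\|^2\le A^*\le\max_l\|\epsilon_l-z\|^2.\tag{2}$$
The left side is $A(\{i,j\})$. The right inequality holds because the weighted mean minimizes the weighted sum of squared distances. When $A^*>0$, we call $A(S)/A^*$ the *share* recovered by $S$.

**Remark 1 (Realizability).** Any vectors $a_1,\dots,a_m\in\mathbb R^d$ of equal norm occur, up to isometry, as the errors of distribution-preserving augmentations. Take $\boldsymbol x\sim N(0,I_d)$, $y=0$, $f(\boldsymbol x)=\langle a_1,\boldsymbol x\rangle$, and orthogonal maps $g_i$ with $g_i^\top a_1=a_i$ and $g_1=I_d$. We may therefore specify examples by vectors. Appending a large common coordinate changes no gain, so all our sharpness statements under equal accuracy persist when the correlations are arbitrarily close to one.

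### 2.2 Pruning the TTA

**Definition 2 (Deletion run).** Let $|S|=n\ge2$. An index $k\in S$ is *unnecessary* if $\mathcal R(S\setminus\{k\})\le\mathcal R(S)$. Equivalently [7,18],
$$(2n-1)\sum_{i,j\in S}\Gamma_{ij}\le2n^2\sum_{i\in S\setminus\{k\}}\Gamma_{ik}+n^2\Gamma_{kk}.$$
A *deletion run* starts from $\{1,\dots,m\}$ and deletes unnecessary indices one at a time until none remains. It is *greedy* if each deletion minimizes the error of the resulting set.

If $c$ is the centroid of $(\epsilon_i)_{i\in S}$, the usual update formula for a variance gives
$$nA(S)-(n-1)A(S\setminus\{k\})=\frac n{n-1}\|\epsilon_k-c\|^2.\tag{3}$$
Thus, under equal accuracy, $k$ is unnecessary exactly when
$$\|\epsilon_k-c\|^2\le\frac{n-1}{n}A(S),\tag{4}$$
and a greedy run always deletes an error vector nearest to the current centroid.

## 3 Theoretical results for the pruned TTA

We study the best subset first and the deletion runs afterwards.

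### 3.1 Re-formalization as a rounding problem

For vectors $v_i$, write $v_S=\sum_{i\in S}v_i$.

**Lemma 1.** *Let $I$ be the support of $w^*$, and put $v_i=\epsilon_i-\epsilon_{w^*}$. Then $\sum_{i\in I}w_i^*v_i=0$, and every nonempty $S\subseteq I$ satisfies*
$$\mathcal R(S)=\mathcal R^*+\|v_S\|^2/|S|^2 .$$
*Under equal accuracy, $\|v_i\|^2=A^*$ for all $i\in I$.*

*Proof.* Weight can be moved in either direction between two indices of $I$. By optimality, $\langle\epsilon_i,\epsilon_{w^*}\rangle$ is therefore constant on $I$. Averaging with $w^*$ shows that the constant is $\|\epsilon_{w^*}\|^2$. Hence $v_i\perp\epsilon_{w^*}$ for $i\in I$, and the claims follow from Pythagoras' theorem. ∎

We also need the known fact that sampling without replacement can be made as accurate as sampling with replacement [2,5]. We include a short proof by determinantal sampling [10,11].

**Lemma 2.** *Let $\pi_i\in[0,1]$ be finitely many numbers, and let $n\ge1$ be an integer with $\sum_i\pi_i\le n$. Let $v_i$ be vectors, and put $\mu=\sum_i\pi_iv_i$. There is a random set $T$ with $\Pr(i\in T)=\pi_i$, $|T|\le n$, and*
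$$\mathbb E\|v_T-\mu\|^2\le\sum_i\pi_i\|v_i\|^2-\frac{\|\mu\|^2}{n}.$$
*If $\sum_i\pi_i=n$, then $|T|=n$.*

*Proof.* By adding dummy indices with zero vectors, and discarding them after sampling, we may assume $\sum_i\pi_i=n$. Then $\pi$ is majorized by the vector consisting of $n$ ones followed by zeros. By the Schur–Horn theorem [6], $\pi$ is the diagonal of a real orthogonal projection $K$ of rank $n$.

The determinantal measure of $K$ is supported on sets of size $n$ and satisfies $\Pr(J\subseteq T)=\det(K_{ij})_{i,j\in J}$ [11]. The indicators of $T$ thus have covariance matrix $\operatorname{diag}(\pi)-(K_{ij}^2)$. The matrix $(K_{ij}^2)$ is positive semidefinite by the Schur product theorem. Since $|T|=n$, we have $v_T-\mu=\sum_i(\mathbf 1_{i\in T}-\pi_i)(v_i-\mu/n)$. Hence
$$\mathbb E\|v_T-\mu\|^2\le\sum_i\pi_i\|v_i-\mu/n\|^2,$$
which equals the stated bound. ∎

### 3.2 Sharp bound for the best subset

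**Theorem 1.** *Assume equal accuracy. For every $k\ge1$, there is a nonempty set $S$ with $|S|\le k$ and*
$$\mathcal R_0-\mathcal R(S)\ \ge\ \min\Big\{1-\frac1k,\ \frac{102}{121}\Big\}\,(\mathcal R_0-\mathcal R^*).$$
*The constant is optimal for every $k$. The constant $102/121$, reached at $k=7$, cannot be improved even if $|S|$ is unrestricted.*

*Proof.* Put $\delta=19/121$, and note that $1/7<3/20<\delta<1/6$. We may assume $k\le7$ and, after scaling, $A^*=1$. By Lemma 1, we have unit vectors which, after relabeling, satisfy
$$v_1+\sum_{i\ge2}p_iv_i=0,\qquad 1=p_1\ge p_2\ge p_3\ge\dots>0 .$$
Let $t=\sum_{i\ge2}p_i$ and $p=p_2$. The triangle inequality gives $t\ge1$. We need a nonempty $S$ with $|S|\le k$ and
$$\|v_S\|^2/|S|^2\le\max\{1/k,\delta\}.$$
We use four random sets. Each time, we use the fact that some outcome has $\|v_S\|^2/|S|^2\le\mathbb E\|v_S\|^2/\mathbb E|S|^2$.

*Step 1: no weight is large.* Suppose $t\ge k-1$. Apply Lemma 2 with $\pi_i=kp_i/(1+t)$ and $n=k$. It gives a random set of size $k$ with $\mathbb E\|v_S\|^2\le k$, which suffices. From now on, $1\le t<k-1\le6$.

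*Step 2: small $k$ or large $t$.* Apply Lemma 2 to the indices $i\ge2$, with $\pi_i=p_i$ and $n=k-1$. Here $\mu=-v_1$. The set $S=\{1\}\cup T$ has $|S|\le k$, and
$$\frac{\mathbb E\|v_S\|^2}{\mathbb E|S|^2}\le\frac{t-1/6}{(1+t)^2}.$$
The right side is less than $1/4$, which settles $k\le4$. For $t\ge4$ it is decreasing in $t$, and so is at most $23/150<\delta$.

It remains to treat $k\ge5$ and $1\le t<4$. Suppose, for a contradiction, that
$$\|v_S\|^2>\delta|S|^2\quad\text{whenever }1\le|S|\le5.\tag{5}$$

*Step 3: one large weight.* Let $j\in\{1,2,3,4\}$ satisfy $jp\le t$, and put $a=1/t$. Apply Lemma 2 to the indices $i\ge2$, with $\pi_i=jp_i/t$ and $n=j$. Now $\mu=-jav_1$. The set $S=\{1\}\cup T$ has size $j+1$, and
$$\frac{\mathbb E\|v_S\|^2}{(j+1)^2}\le F_j(a):=\frac{(1-ja)^2+j(1-a^2)}{(j+1)^2}.\tag{6}$$
The function $F_j$ is convex in $a$, and it takes the following values.

| Range of $t$ | $j$ | $F_j(1/t)$ at the two endpoints |
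|---|---|---|
| $[1,\,4/3]$ | 1 | $0,\ \ 1/8$ |
| $[4/3,\,11/6]$ | 2 | $1/8,\ \ 19/121$ |
| $[11/6,\,11/5]$ | 3 | $19/121,\ \ 19/121$ |
| $[11/5,\,4]$ | 4 | $93/605,\ \ 3/20$ |

Choose a row containing $t$. All listed values are at most $\delta$, so $F_j(1/t)\le\delta$. By (5), the condition $jp\le t$ must fail for this row. It cannot fail for $j=1$, and the other three rows give
$$p>11/20,\qquad t<4p.\tag{7}$$

*Step 4: two large weights.* Let $n=2$ if $p\le2/3$, and $n=3$ otherwise. By (7), $\sum_{i\ge3}p_i=t-p<3p\le n$. Apply Lemma 2 to the indices $i\ge3$, with $\pi_i=p_i$. Here $\mu=-(v_1+pv_2)$, and (5) for the set $\{1,2\}$ gives
$$\|\mu\|^2=(1-p)^2+p\|v_1+v_2\|^2\ge(1-p)^2+4\delta p .$$
Let $S$ consist of $T$, the index $1$, and, independently with probability $p$, the index $2$. Then $1\le|S|\le5$ and $\mathbb Ev_S=0$. By independence,
$$\mathbb E\|v_S\|^2\le p(1-p)+(t-p)-\frac{\|\mu\|^2}n,\qquad \mathbb E|S|^2\ge(1+t)^2+p(1-p).$$
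For every $t$, we have $\delta(1+t)^2-t\ge1-\frac1{4\delta}=-\frac{45}{76}>-0.6$. Therefore
$$\mathbb E\big[\delta|S|^2-\|v_S\|^2\big]>Q_n(p)-0.6,$$
where
$$Q_n(p)=p^2+\delta p(1-p)+\frac{(1-p)^2+4\delta p}{n}.$$
For $n\ge2$ and $1/2\le p\le1$, we have $Q_n'(p)\ge2p-\delta-(1-p)>0$. Using $\delta>3/20$, we find $Q_2(11/20)>0.605$ and $Q_3(2/3)>0.648$. The expectation is thus positive in both cases, which contradicts (5). This proves the inequality.

*Sharpness.* Let $s_1,\dots,s_n$ be the unit vertices of a regular simplex centered at the origin. A sum of $j$ distinct vertices has squared norm $j(n-j)/(n-1)$.

With $\epsilon_i=s_i$, we have $\mathcal R_0=1$ and $\mathcal R^*=0$. The least error of a set of size at most $k$ tends to $1/k$ as $n\to\infty$. So $1-1/k$ cannot be improved.

For the second constant, let $a=6/11$, and let $z$ be a unit vector orthogonal to all the $s_i$. Consider the $n+1$ unit vectors
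$$\epsilon_0=-z,\qquad \epsilon_i=az+\sqrt{1-a^2}\,s_i\quad(1\le i\le n).$$
The weights $w_0=6/17$ and $w_i=11/(17n)$ give $\mathcal R^*=0$. A set that omits $0$ has error at least $a^2>\delta$. A set consisting of $0$ and $j$ other indices has error
$$\frac{(ja-1)^2+(1-a^2)\,j(n-j)/(n-1)}{(j+1)^2}.$$
For $j\ge10$, this is at least $\big((10a-1)/11\big)^2=(49/121)^2>\delta$. For each $0\le j\le9$, it tends as $n\to\infty$ to
$$F_j(6/11)=\frac{19}{121}+\frac{17(j-2)(j-3)}{121(j+1)^2}\ \ge\ \delta ,$$
with equality for $j=2,3$. Hence the least error over all nonempty sets tends to $\delta$. ∎

A set as in Theorem 1 can be found from $\Gamma$ by checking $O(m^7)$ subsets.

### 3.3 Deleting unnecessary augmentations in an arbitrary order

We now ask whether deletion runs find comparably good sets. Given a run, label the indices so that its sets are $S_n=\{1,\dots,n\}$ for $n=m,m-1,\dots,n_0$. Let $c_n$ be the centroid of $\epsilon_1,\dots,\epsilon_n$, and put
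$$V_n=A(S_n),\qquad d_n=\|\epsilon_n-c_n\|,\qquad M=V_{n_0}.$$
Thus $M$ is the final gain.

**Lemma 3.** *Assume equal accuracy. For $n>n_0$, we have $d_n^2\le M$ and $\|c_n-c_{n-1}\|\le\sqrt M/(n-1)$. Every $\epsilon_i$ lies within distance $\sqrt{2M}$ of one of $c_{n_0},\dots,c_m$.*

*Proof.* The gain does not decrease during a run, so (4) gives $d_n^2\le V_n\le M$. Also, $c_n-c_{n-1}=(\epsilon_n-c_n)/(n-1)$. It remains to treat $\epsilon_i$ for $i\le n_0$, and we may assume $n_0\ge2$. The numbers $\|\epsilon_i-c_{n_0}\|^2$ sum to $n_0M$. Since the run has stopped, each exceeds $(n_0-1)M/n_0$. Hence each is at most $n_0M-(n_0-1)^2M/n_0\le2M$. ∎

**Theorem 2.** *Over all families of $m$ equally accurate augmentations and all deletion runs, the infimum of the share recovered by the final set is $(4+o(1))/\ln^2m$ as $m\to\infty$.*

*Proof.* By Lemma 3, the polygonal path through $c_{n_0},\dots,c_m$ has length at most $\sqrt MH_m$. Taking its midpoint as $z$ in (2) gives
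$$A^*\le M\big(H_m/2+\sqrt2\big)^2.$$
This proves the guarantee.

For the matching example, let $\theta=1-1/m$. Define real numbers by $x_1=-1$, $x_2=1$, and
$$x_n=\bar x_{n-1}+\theta\sqrt{n/(n-1)}\qquad(3\le n\le m),$$
where $\bar x_n$ is the mean of the first $n$ numbers. By (3), their variance $U_n$ satisfies $nU_n-(n-1)U_{n-1}=\theta^2$. Hence $U_n=\theta^2+2(1-\theta^2)/n$, which is strictly decreasing for $n\ge2$. Moreover, $\bar x_n-\bar x_{n-1}\ge\theta/n$, so $x_m-x_1\ge\theta(H_m-1)$.

Put $\epsilon_i=\lambda(\cos(x_i/\lambda),\sin(x_i/\lambda))$. These vectors have equal norms, and their pairwise distances tend to those of the $x_i$ as $\lambda\to\infty$. Gains depend continuously on the pairwise distances. So, for large $\lambda$, deleting $m,m-1,\dots,3$ is a run that stops at $\{1,2\}$. As $\lambda\to\infty$, its final gain tends to $1$, while (2) gives $\liminf A^*\ge\theta^2(H_m-1)^2/4$. ∎

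### 3.4 Deleting unnecessary augmentations greedily

In the last example, the centroid drifts by about $\ln m$ standard deviations. The greedy order limits the drift to about $\sqrt{(\ln m)/2}$ standard deviations.

**Theorem 3.** *Over all families of $m$ equally accurate augmentations, the infimum of the share recovered by a greedy deletion run is $(8+o(1))/\ln m$ as $m\to\infty$. The same holds if greedy deletion is continued down to a single index and the best set encountered is returned.*

*Proof.* The second procedure is at least as good as the first. We prove the guarantee for the first and give an example for the second.

*The guarantee.* Let $n_0\le l<n\le m$. Among $\epsilon_1,\dots,\epsilon_n$, the vector $\epsilon_n$ is nearest to $c_n$. Therefore
$$nV_n=\sum_{i\le l}\|\epsilon_i-c_n\|^2+\sum_{l<i\le n}\|\epsilon_i-c_n\|^2\ \ge\ lV_l+l\|c_n-c_l\|^2+(n-l)d_n^2 .$$
Eq. (3) gives $nV_n-lV_l=\sum_{j=l+1}^n\frac j{j-1}d_j^2$. Hence
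$$l\|c_n-c_l\|^2\le\sum_{j=l+1}^n\Big(d_j^2-d_n^2+\frac{d_j^2}{j-1}\Big).\tag{8}$$

Let $u=\lceil H_m^2\rceil$, and suppose first that $m-n_0\ge u$. Put $n=l+u$ and $j=l+i$ in (8), and sum over $l=n_0,\dots,m-u$. For fixed $i\in\{1,\dots,u\}$, at most $u-i$ positive terms survive cancellation in $\sum_l(d_{l+i}^2-d_{l+u}^2)$. This sum is therefore at most $(u-i)M$. Also, $\sum_ld_{l+i}^2/(l+i-1)\le MH_m$. We obtain
$$\sum_{l=n_0}^{m-u}l\,\|c_{l+u}-c_l\|^2\le M\Big(\frac{u^2}2+uH_m\Big).\tag{9}$$

Consider the moving averages $\bar c_l=(c_l+\dots+c_{l+u-1})/u$ for $n_0\le l\le m-u+1$. Their increments are $(c_{l+u}-c_l)/u$. By (9) and the Cauchy–Schwarz inequality, the polygonal path through them has length $L$ with
$$L^2\le\frac{H_m}{u^2}\,M\Big(\frac{u^2}2+uH_m\Big)\le M\Big(\frac{H_m}2+1\Big).$$
By Lemma 3, any $u$ consecutive centroids form a set of diameter at most $\sqrt MH_u$. So every $c_n$ lies within $\sqrt MH_u$ of this path. If instead $m-n_0<u$, the same is true of the path consisting of the single point $c_{n_0}$.

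In both cases, take the midpoint of the path as $z$ in (2), and use Lemma 3 once more. Since $H_u=O(\ln\ln m)$,
$$A^*\le M\Big(\tfrac12\sqrt{H_m/2+1}+H_u+\sqrt2\Big)^2=\Big(\frac18+o(1)\Big)M\ln m .$$

*The example.* Let $b_0,\dots,b_m$ be orthonormal vectors, and put
$$z_j=H_{j-1}b_0+\sigma_jb_j,\qquad \sigma_j^2=2\sum_{i=j}^m\frac1i\Big(1+\frac2i\Big)\qquad(1\le j\le m).$$
The points $z_j$ are affinely independent, so they lie on a sphere. Translating its center to the origin gives vectors $\epsilon_j$ of equal norm.

The mean of $H_0,\dots,H_{n-1}$ is $H_n-1$. Fix $n\ge3$, and put $q_j=H_{j-1}-H_n+1$, so that $q_n=(n-1)/n$. For $j\le n$,
$$\|\epsilon_j-c_n\|^2=q_j^2+\frac{n-2}n\sigma_j^2+\frac1{n^2}\sum_{i\le n}\sigma_i^2 .$$
For $j<n$, we have
$$q_n^2-q_j^2<2q_n(q_n-q_j)=\frac{2(n-1)}n\sum_{i=j}^{n-1}\frac1i\le\frac{n-2}n(\sigma_j^2-\sigma_n^2).$$
The last step uses $(n-2)(1+2/i)\ge n-1$, which holds because $i\le n-1\le2(n-2)$. Thus $\epsilon_n$ is the unique nearest vector to $c_n$. Greedy deletion therefore visits $S_m,S_{m-1},\dots,S_2$, and then a singleton, whose gain is zero.

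Let $U_n$ be the variance of $H_0,\dots,H_{n-1}$. By (3), $nU_n-(n-1)U_{n-1}=(n-1)/n$, so $U_n\le1$. Every visited set thus has gain at most $1+\sigma_1^2\le2H_m+8$. On the other hand, (2) gives $A^*\ge H_{m-1}^2/4$. The share is at most
$$\frac{8H_m+32}{H_{m-1}^2}=\frac{8+o(1)}{\ln m}.\qquad∎$$

For comparison, a single step of forward selection recovers at least $1/4$. Indeed, pair $\epsilon_1$ with the error vector farthest from it, and take $z=\epsilon_1$ in (2).

### 3.5 Augmentations of unequal accuracy

Without equal accuracy, Eq. (1) still identifies $A^*$ as the amount that optimal weighting gains over the weighted mean of the individual errors.

**Theorem 4.** *For arbitrary augmentations, there is a nonempty set $S$ with $|S|\le3$ and*
$$\mathcal R(S)\le\mathcal R^*+\tfrac13A^*=\sum_iw_i^*\Gamma_{ii}-\tfrac23A^* .$$
*The constant cannot be improved even if $|S|$ is unrestricted.*

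*Proof.* Take the vectors $v_i$, $i\in I$, of Lemma 1, labeled so that $w_1^*$ is the largest weight. Put $p_i=w_i^*/w_1^*$ and $t=\sum_{i\ge2}p_i$.

If $t\ge2$, apply Lemma 2 with $\pi_i=3w_i^*$ and $n=3$. It gives a triple with $\|v_S\|^2\le3A^*$, which suffices.

If $t<2$, we use $\sum_{i\ge2}p_iv_i=-v_1$ to obtain
$$(3-t)\|v_1\|^2+\sum_{i\ge2}4p_i\Big\|\frac{v_1+v_i}2\Big\|^2=\|v_1\|^2+\sum_{i\ge2}p_i\|v_i\|^2=(1+t)A^* .$$
The coefficients on the left are positive and sum to $3(1+t)$. So a singleton or a pair has $\|v_S\|^2/|S|^2\le A^*/3$.

For sharpness, take $x\sim N(0,1)$, $y=0$, $f(x)=x$, $g_1(x)=x$ and $g_2(x)=-3x$. Then $w^*=(3/4,1/4)$, $\mathcal R^*=0$ and $A^*=3$. The three nonempty sets have errors $1$, $9$ and $1$. ∎

## 4 Related works

The optimal weights in [7] go back to forecast combination [1] and ensemble learning [13], and the deletion criterion appears for ensembles in Zhou, Wu and Tang [18]. Our theorems use only $\Gamma$, so they apply in those settings too. In forecasting, Elliott and Liao [4] bound the gains of optimal combination under restrictions on the errors. They observe that when these gains are large, one should discard some forecasts and average the rest.

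Theorem 1 is closest to the following results in convex geometry:

- Maurey's method [15] gives the share $1-1/k$ with $k$ draws when repetitions are allowed. Repetitions amount to integer weights. Theorem 1 shows that this guarantee holds without repetitions exactly for $k\le6$.
- Tinarrage [17, Proposition 3] proves that every point of a simplex in the unit ball lies within distance $1/2$ of the barycenter of a face, and that $1/2$ is optimal. With Lemma 1 and Carathéodory's theorem, this gives the share $3/4$. His proof combines sampling without replacement with cases on the largest weights, as ours does. We find that the optimal distance is $\sqrt{19}/11$ when the vertices are unit vectors and the point is the origin, and we bound the size of the face.
- Sharp rounding bounds for subsets of a prescribed size $k$, when all weights are at most $1/k$, are given in [17, Lemma 7] and developed by Pinasco [14]. This is the regime of our Step 1. The constant $102/121$ comes from weights above that threshold.

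The relation between maximal variance and enclosing balls, which underlies (2), is studied in [9]. Chrobak, Kenyon and Young [3] show that reverse greedy deletion loses a nearly logarithmic factor for the metric $k$-median problem. Their objective is different, and we know of no earlier counterpart of Theorems 2 and 3 for the criterion of Definition 2.

## 5 Conclusion and Discussion

We have determined how much of the gain of weighted TTA survives pruning. For equally accurate augmentations, the plain average of at most seven always keeps more than $84\%$ of it. Deleting unnecessary augmentations one at a time can lose almost all of it.

The constraint $w_i\ge0$, which is also imposed in the definition of weighted TTA in [7], is essential. For three distinct unit vectors on a short circular arc, some signed weights summing to one give error zero, while every subset has error close to one.

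### 5.1 Future works

- Theorems 2 and 3 are asymptotic, and their shares decay slowly. The exact worst cases for small $m$ remain open, as does the exact constant of Theorem 1 for fixed $m$.
- Forward selection without repetitions, returning the best set encountered, has a worst-case share between $1/4$ and $102/121$. We do not know its value.
- We treated $\Gamma$ as known. When it is estimated, the losses found here should be compared with the statistical cost of learning the weights.
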